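# Ekeland's Variational Principle with Variable Ordering Structures: Counterexamples and a Short Proof of Corrected Versions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Soleimani and Tammer stated vector-valued variational principles for approximate minimizers and approximately nondominated solutions under a variable ordering structure. We show that both statements are false, so that neither can be proved at full strength. We recover their conclusions, with the same constants and without boundedness from below, when the ordering sets satisfy a compatibility condition and the objective satisfies a continuity or modified semicontinuity condition. The proofs rest on one short scalarization lemma. For continuous objectives, we also characterize the families of ordering sets for which each principle holds for all ordering maps with values in the family.

**Keywords.** Vector optimization, Variable ordering structures, Approximate solutions, Ekeland's variational principle, Counterexamples.

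**Mathematics subject classifications:** 90C29, 90C48, 49J53.

## 1 Introduction

Ekeland's variational principle [5] finds, near an approximate minimizer, an exact minimizer of a slightly perturbed function. Tammer [9] carried it over to vector optimization with a fixed ordering by means of the nonlinear scalarization in [6]. Versions for variable ordering structures appear in [1, 2, 4, 8]. Our subject is the main result of the report [8], Theorem 4.11, together with its counterpart for nondominated solutions, Theorem 5.6.

The assumptions of [8] are as follows.

**(A1)** $Y$ is a Hausdorff topological linear space, $\varepsilon\ge0$ and $k^0\in Y\setminus\{0\}$. The map $C:Y\rightrightarrows Y$ has proper closed values with nonempty interior, and $C(y)\cap(-C(y))=\{0\}$ and $C(y)+[0,\infty)k^0\subseteq C(y)$ for all $y$.

**(A2)** $\Omega$ is a closed subset of a complete metric space $(X,d)$, and $f:\Omega\to Y$.

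**(A3)** $B:Y\rightrightarrows Y$ is cone-valued, with $k^0\in\operatorname{int}B(y)$ and $C(y)+(B(y)\setminus\{0\})\subseteq\operatorname{int}C(y)$ for all $y$.

**(A4)** $C(y)+C(y)\subseteq C(y)$ for all $y$.

**(A5)** The set $\{x\in\Omega\mid f(x)\in tk^0-C(\omega)\}$ is closed for all $\omega\in f(\Omega)$ and $t\in\mathbb R$.

**(A6)** For each $\omega\in f(\Omega)$ there is $y^0\in Y$ with $f(\Omega)\subseteq y^0+C(\omega)$.

Given $\bar x\in\Omega$, one looks for $x_\varepsilon\in\Omega$ such that

$$f(x_\varepsilon)-f(x)-\varepsilon k^0\notin\operatorname{int}B(\omega),\tag{1}$$

$$d(\bar x,x_\varepsilon)\le\sqrt\varepsilon,\tag{2}$$

$$f(x_\varepsilon)-f(x)-\sqrt\varepsilon\,d(x,x_\varepsilon)k^0\notin\operatorname{int}B(\omega).\tag{3}$$

We give names to the two conclusions at issue.

**(MZ)** Some $x_\varepsilon\in\Omega$ satisfies (1)–(3) for all $x\in\Omega$ and all $\omega\in f(\Omega)$.

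**(N)** Some $x_\varepsilon\in\Omega$ satisfies (1)–(3) for all $x\in\Omega$, with $\omega=f(x)$.

Under (A1)–(A6), Theorem 4.11 of [8] asserts (MZ) for every $\varepsilon k^0$-minimizer $\bar x$, and Theorem 5.6 asserts (N) for every $\varepsilon k^0$-nondominated solution $\bar x$.

**Both assertions are false, and what we prove are corrected versions.** There are two independent obstructions. First, two points can strictly dominate each other, even after the perturbation (Example 4.2). Second, (A5) is too weak to give (2) together with (3), even for a fixed cone (Example 4.3). We remove the first obstruction by compatibility conditions on the ordering sets. We remove the second by assuming continuity, or closedness of level sets anchored at $f(\bar x)$, as in the following condition.

**(A5′)** The set $\{x\in\Omega\mid f(\bar x)-f(x)-tk^0\in C(\omega)\}$ is closed for all $\omega\in f(\Omega)$ and $t\ge0$.

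The corrected principles are Theorems 4.4 and 5.2. Each follows from Lemma 3.1 by a suitable choice of sets. In contrast to [8], no separation theorem is used, the scalarizing functional need not be shown to be continuous or subadditive, and (A6) is not needed.

The strategy of scalarizing and then applying Ekeland's principle is that of [9]. The closest earlier arguments are the simplified proof for approximately efficient solutions in [2, Theorem 3.4] and the proof of [4, Theorem 3.1]. The latter uses the same anchored scalarization as we do and obtains its boundedness from approximate optimality, but its conclusions are scalar. Our contribution consists of the counterexamples, the passage to the vector conclusions (MZ) and (N), and the characterizations in Theorems 4.8 and 5.3.

Sections 2 and 3 contain the tools. Section 4 treats minimizers, Section 5 treats nondominated solutions, and Section 6 examines the necessary conditions derived in [8].

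## 2 Preliminaries

A cone is a set that is stable under multiplication by nonnegative numbers. It need not be convex. Assume (A1) and (A3), and fix $y\in Y$. Since $0\in C(y)$, we have $B(y)\subseteq C(y)\ne Y$, and hence $0\notin\operatorname{int}B(y)$. By (A3) and $C(y)\cap(-C(y))=\{0\}$, it follows that

$$\operatorname{int}B(y)\subseteq C(y)+\operatorname{int}B(y)\subseteq C(y)\setminus\{0\}.\tag{4}$$

The open set $\operatorname{int}B(y)$ contains $k^0$ and is stable under multiplication by positive numbers. Therefore (4) gives, for every $z\in Y$,

$$z-tk^0\in C(y)\text{ for some }t>\varepsilon\quad\Longrightarrow\quad z-\varepsilon k^0\in C(y)\setminus\{0\},\tag{5}$$

$$z+tk^0\in C(y)\quad\text{and}\quad z-tk^0\notin C(y)\qquad\text{for all sufficiently large }t.\tag{6}$$

In particular, (A6) holds if $\Omega$ is finite. Both (A5) and (A5′) hold if $f$ is continuous.

We need the scalar principle in the following form. For completeness we include the standard proof by nested sets; see [5, 7].

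**Lemma 2.1 (Ekeland).** *Let $M$ be a complete metric space, $\bar x\in M$, $\varepsilon\ge0$, and let $g:M\to[0,\varepsilon]$ be upper semicontinuous. Then some $x_\varepsilon\in M$ satisfies (2) and*

$$g(x)-g(x_\varepsilon)\le\min\{\varepsilon,\sqrt\varepsilon\,d(x,x_\varepsilon)\}\qquad\text{for all }x\in M.\tag{7}$$

*Proof.* If $\varepsilon=0$, take $x_\varepsilon=\bar x$. Otherwise put

$$S(u):=\{x\in M\mid g(x)\ge g(u)+\sqrt\varepsilon\,d(x,u)\}.$$

This set is closed and contains $u$, and $x\in S(u)$ implies $S(x)\subseteq S(u)$. Starting from $x_0=\bar x$, choose $x_{n+1}\in S(x_n)$ with $g(x_{n+1})>\sup g(S(x_n))-2^{-n}$. Every $x\in S(x_{n+1})$ satisfies $\sqrt\varepsilon\,d(x,x_{n+1})<2^{-n}$. By completeness, the sets $S(x_n)$ have exactly one common point $x_\varepsilon$, and then $S(x_\varepsilon)=\{x_\varepsilon\}$. Since $0\le g\le\varepsilon$, this equality gives (7), and $x_\varepsilon\in S(\bar x)$ gives (2). □

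**Remark 2.2.** In (MZ) and (N), the cones in (3) are evaluated at values of $f$, as in the proofs in [8]. The statements in [8] could also be read with the cones evaluated at values of $f+\sqrt\varepsilon\,d(\cdot,x_\varepsilon)k^0$. The two readings agree when $B$ is constant on lines parallel to $k^0$. All our counterexamples work with such a $B$, so they refute both readings.

## 3 A Property of the Nonlinear Scalarization

The next lemma does not involve $C$ or $B$. The function $g$ in its proof is, up to sign and restriction to a level set, the functional (3.1) of [4], which extends that of [6].

**Lemma 3.1.** *Let (A2) hold, with $Y$ a topological linear space, and let $k^0\in Y$, $\varepsilon\ge0$ and $\bar x\in\Omega$. Let $E:\Omega\rightrightarrows Y$ satisfy $0\in E(\bar x)$ and $E(x)+[0,\infty)k^0\subseteq E(x)$ for all $x$. Suppose that*

$$L_t:=\{x\in\Omega\mid f(\bar x)-f(x)-tk^0\in E(x)\}$$

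*is closed for $t\ge0$ and empty for $t>\varepsilon$. Then some $x_\varepsilon\in\Omega$ satisfies (2) and has the following property. Whenever $x\in\Omega$ and $U\subseteq Y$ is open with $E(x_\varepsilon)+U\subseteq E(x)$, one has*

$$f(x_\varepsilon)-f(x)-sk^0\notin U\qquad\text{for }s=\varepsilon\text{ and for }s=\sqrt\varepsilon\,d(x,x_\varepsilon).$$

*Proof.* The sets $L_t$ decrease as $t$ grows, and $L_0$ is a complete metric space containing $\bar x$. Define $g:L_0\to[0,\varepsilon]$ by

$$g(x):=\sup\{t\ge0\mid x\in L_t\}.$$

For $t>0$ we have $\{g\ge t\}=\bigcap_{0\le r<t}L_r$, so $g$ is upper semicontinuous. Take $x_\varepsilon$ from Lemma 2.1.

Suppose that $f(x_\varepsilon)-f(x)-sk^0\in U$ for some $x,U,s$ as in the statement. Since $U$ is open, there is $\delta>0$ with

$$f(x_\varepsilon)-f(x)-(s+\delta)k^0\in U.$$

By the definition of $g$, there is $t\ge0$ with $t>g(x_\varepsilon)-\delta$ and

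$$f(\bar x)-f(x_\varepsilon)-tk^0\in E(x_\varepsilon).$$

Adding the two relations gives $x\in L_{t+s+\delta}\subseteq L_0$. Hence $g(x)>g(x_\varepsilon)+s$, which contradicts (7). □

## 4 Variational Principles for $\varepsilon k^0$-Minimizers

We begin with the solution concept of [8] and the two counterexamples.

**Definition 4.1.** A point $\bar x\in\Omega$ is an *$\varepsilon k^0$-minimizer* if

$$f(\bar x)-f(x)-\varepsilon k^0\notin C(\omega)\setminus\{0\}\qquad\text{for all }x\in\Omega,\ \omega\in f(\Omega).$$

In both examples (A1)–(A6) hold and $\bar x$ is an $\varepsilon k^0$-minimizer, but (N) fails. Since (MZ) implies (N), conclusion (MZ) fails as well.

**Example 4.2.** Let $Y=\mathbb R^2$, $k^0=(0,1)$, $\varepsilon=1$, and

$$C_+:=\{(u,v)\mid v+u\ge0,\ v+2u\ge0\},\qquad C_-:=\{(u,v)\mid v-u\ge0,\ v-2u\ge0\}.$$

These are closed, convex, pointed cones with $k^0$ in their interiors. Put $C(y)=C_+$ if $y_1\le0$ and $C(y)=C_-$ if $y_1>0$, and let $B(y)=\operatorname{int}C(y)\cup\{0\}$. Take

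$$X=\mathbb R,\qquad\Omega=\{0,\tfrac14\},\qquad f(x)=(2x,0),\qquad\bar x=0.$$

Then (A1)–(A6) and (A5′) hold. The vectors $f(\bar x)-f(x)-k^0$ are $(0,-1)$ and $(-\frac12,-1)$. Neither lies in $C_+\cup C_-$, so $\bar x$ is an $\varepsilon k^0$-minimizer. However,

$$f(0)-f(\tfrac14)-\tfrac14k^0=(-\tfrac12,-\tfrac14)\in\operatorname{int}C_-=\operatorname{int}B(f(\tfrac14)),$$

$$f(\tfrac14)-f(0)-\tfrac14k^0=(\tfrac12,-\tfrac14)\in\operatorname{int}C_+=\operatorname{int}B(f(0)).$$

Thus both candidates for $x_\varepsilon$ violate (3) with $\omega=f(x)$.

**Example 4.3.** Let $Y=\mathbb R^2$, $C\equiv\mathbb R^2_+$, $k^0=(1,1)$ and $\varepsilon=1$. Let $B$ be any map satisfying (A3), for instance $B\equiv\operatorname{int}\mathbb R^2_+\cup\{0\}$. On $\Omega=[0,\frac14]\cup\{2\}\subseteq\mathbb R$ define

$$f(x)=(4+2x,\,2x)\quad(0<x\le\tfrac14),\qquad f(0)=(4,4),\qquad f(2)=(1,1).$$

The function $\max\{f_1,f_2\}$ is continuous on $\Omega$, which gives (A5). The inclusion $f(\Omega)\subseteq\mathbb R^2_+$ gives (A6). The point $\bar x=\frac14$ is an $\varepsilon k^0$-minimizer, because $f_2(\bar x)-1<0\le f_2(x)$ for all $x$.

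Condition (2) forces $x_\varepsilon\in[0,\frac14]$. Every such point violates (3), since

$$f(u)-f(\tfrac u2)-\tfrac u2k^0=\tfrac u2k^0\quad(0<u\le\tfrac14),\qquad f(0)-f(2)-2k^0=k^0,$$

and positive multiples of $k^0$ belong to every $\operatorname{int}B(\omega)$.

The examples correspond to two steps in the proof of [8, Theorem 4.11]. That proof applies the scalar principle to a function depending on $\omega$ and treats the resulting point as independent of $\omega$. It also uses (A5) for $f-f(\bar x)$, although (A5) is not invariant under translation.

We turn to the corrected principle. The inclusion in case (a) is modelled on a hypothesis of [1], quoted in [8, Theorem 2.5(ii)]. The finite sums in case (b) play a role similar to that of cyclic antimonotonicity in equilibrium problems [3].

**Theorem 4.4.** *Let (A1)–(A3) hold and let $\bar x$ be an $\varepsilon k^0$-minimizer. Assume one of the following.*

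*(a) (A4) and (A5′) hold, and some $\omega_0\in f(\Omega)$ satisfies $\operatorname{int}B(\omega)\subseteq C(\omega_0)$ for all $\omega\in f(\Omega)$.*

*(b) $f$ is continuous, and the set $K$ of all nonempty finite sums of elements of $\bigcup_{\omega\in f(\Omega)}\operatorname{int}B(\omega)$ is contained in $\bigcup_{\omega\in f(\Omega)}C(\omega)$.*

*Then (MZ) holds.*

*Proof.* It suffices to find a constant set $E$ that satisfies the hypotheses of Lemma 3.1 and

$$E+\operatorname{int}B(\omega)\subseteq E\qquad\text{for all }\omega\in f(\Omega).\tag{8}$$

Indeed, the lemma then provides one point $x_\varepsilon$ that works for all the sets $U=\operatorname{int}B(\omega)$. Note that (8) implies $E+[0,\infty)k^0\subseteq E$.

(a) Take $E=C(\omega_0)$. It contains $0$, and (A4) gives (8). The sets $L_t$ are closed by (A5′). They are empty for $t>\varepsilon$ by (5) and Definition 4.1.

(b) Take $E=\operatorname{cl}K$. It contains $0$ because $(0,\infty)k^0\subseteq K$, and the sets $L_t$ are closed by continuity. Since $\operatorname{cl}K+U=K+U$ for every open set $U$, we have $E+\operatorname{int}B(\omega)\subseteq K$ for all $\omega\in f(\Omega)$. This proves (8). It also shows that $x\in L_t$ and $\varepsilon<r<t$ would imply $f(\bar x)-f(x)-rk^0\in K$. This vector would then lie in some $C(\omega)$ with $\omega\in f(\Omega)$, contrary to (5) and Definition 4.1. □

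The inclusion in (a) is automatic if $B$ is constant on $f(\Omega)$. Our examples also refute the version for convex cones in [8, Corollary 4.12], which can be replaced by the following.

**Corollary 4.5.** *Let (A1) and (A2) hold, let $f$ be continuous, and let every $C(y)$ be a convex cone with $k^0\in\operatorname{int}C(y)$. If $\bigcup_{\omega\in f(\Omega)}\operatorname{int}C(\omega)$ is convex, then (MZ) holds with $C$ in place of $B$ for every $\varepsilon k^0$-minimizer $\bar x$.*

*Proof.* The map $B(y)=\operatorname{int}C(y)\cup\{0\}$ satisfies (A3). The union is convex and stable under positive scaling, so it is closed under addition. Theorem 4.4(b) applies. □

Part of the original statement survives under the unchanged assumptions.

**Proposition 4.6.** *Let (A1)–(A6) hold with $\varepsilon>0$, and fix $\omega\in f(\Omega)$. Then some $x_\varepsilon\in\Omega$ satisfies (1) and (3) for this $\omega$ and all $x\in\Omega$.*

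*Proof.* The closed sets $M_t:=\{x\in\Omega\mid tk^0-f(x)\in C(\omega)\}$ increase with $t$. By (6), they are nonempty for large $t$. If $M_t\ne\emptyset$, then (A4) and (A6) give $tk^0-y^0\in C(\omega)$, which bounds $t$ from below by (6). Hence $m:=\inf\{t\mid M_t\ne\emptyset\}$ is finite.

Choose $x'\in M_{m+\varepsilon}$. Use Lemma 3.1 with $x'$ in place of $\bar x$ and

$$E=C(\omega)+f(x')-(m+\varepsilon)k^0.$$

Its hypotheses hold by (A1) and because $0\in E$ and $L_t=M_{m+\varepsilon-t}$. By (4), we may take $U=\operatorname{int}B(\omega)$. □

By Example 4.2, this point cannot in general be chosen independently of $\omega$. By Example 4.3, condition (2) cannot be added.

We now determine how much compatibility is necessary. Fix $Y$ and $k^0$ as in (A1). Call a pair of sets $(C_1,B_1)$ *admissible* if the constant maps with these values satisfy (A1), (A3) and (A4). For a nonempty family $\mathcal F$ of admissible pairs, an *$\mathcal F$-problem* is a choice of $X,\Omega,f,C,B,\varepsilon$ satisfying (A1)–(A6), with $f$ continuous and $(C(y),B(y))\in\mathcal F$ for all $y$.

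**Lemma 4.7.** *Let $\dim Y\ge2$ and $(C_1,B_1),\dots,(C_n,B_n)\in\mathcal F$. Let $D\subseteq Y$ be closed with $\operatorname{int}B_1+\dots+\operatorname{int}B_n\not\subseteq D$. Then there is an $\mathcal F$-problem that uses only these pairs, with $\Omega=\{x_0,\dots,x_n\}$, such that:*

1. *(N) fails for $\bar x=x_0$;*
2. *$f(x_0)-f(x_j)-\varepsilon k^0\notin C_1\cup\dots\cup C_n$ for $j<n$;*
3. *$f(x_0)-f(x_n)-\varepsilon k^0\notin D$ and $C(f(x_n))=C_n$.*

*Proof.* Choose $b_j\in\operatorname{int}B_j$ whose sum is not in $D$. Put $s_0=0$ and $s_j=b_1+\dots+b_j$. We may assume that the lines $-s_j+\mathbb Rk^0$ are distinct. To arrange this, fix $v\notin\mathbb Rk^0$ and replace every $b_j$ by $b_j+\eta v$. Small values of $\eta$ preserve $b_j\in\operatorname{int}B_j$ and $s_n\notin D$, and any two of the lines coincide for at most one $\eta$.

Choose $\delta>0$ with $b_j-\delta k^0\in\operatorname{int}B_j$ for all $j$. By (6), there is $\varepsilon>0$ with $s_j-\varepsilon k^0\notin C_1\cup\dots\cup C_n$ for all $j<n$. In $X=\mathbb R$ set

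$$x_j=\frac{j\delta}{\sqrt\varepsilon},\quad f(x_j)=-s_j\quad(0\le j<n),\qquad x_n=\frac{n\delta}{\sqrt\varepsilon}+\sqrt\varepsilon,\quad f(x_n)=-s_n-\varepsilon k^0.$$

Let $(C(y),B(y))$ equal $(C_j,B_j)$ on $-s_j+\mathbb Rk^0$ for $1\le j\le n$, and $(C_1,B_1)$ elsewhere. Since $\Omega$ is finite, this is an $\mathcal F$-problem. Assertions 2 and 3 hold by construction. For $1\le j\le n$,

$$f(x_{j-1})-f(x_j)-\sqrt\varepsilon\,|x_j-x_{j-1}|\,k^0=b_j-\delta k^0\in\operatorname{int}B(f(x_j)).$$

So $x_0,\dots,x_{n-1}$ violate (3), while $x_n$ violates (2). □

**Theorem 4.8.** *Conclusion (MZ) holds for every $\varepsilon k^0$-minimizer of every $\mathcal F$-problem if and only if*

$$\operatorname{int}B_1+\dots+\operatorname{int}B_n\subseteq C_1\cup\dots\cup C_n\tag{9}$$

*for all $n\ge1$ and all $(C_1,B_1),\dots,(C_n,B_n)\in\mathcal F$, repetitions being allowed.*

*Proof.* Sufficiency follows from Theorem 4.4(b). Suppose that (9) fails. Then $\dim Y\ge2$, because in dimension one every $C_j$ equals $[0,\infty)k^0$. Lemma 4.7 with $D=C_1\cup\dots\cup C_n$ gives an $\varepsilon k^0$-minimizer for which (N), and hence (MZ), fails. □

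## 5 Variational Principles for $\varepsilon k^0$-Nondominated Solutions

The second solution concept uses only the ordering set attached to the competing point.

**Definition 5.1.** A point $\bar x\in\Omega$ is *$\varepsilon k^0$-nondominated* if

$$f(\bar x)-f(x)-\varepsilon k^0\notin C(f(x))\setminus\{0\}\qquad\text{for all }x\in\Omega.$$

Every $\varepsilon k^0$-minimizer is $\varepsilon k^0$-nondominated. Examples 4.2 and 4.3 therefore also refute Theorem 5.6 and Corollary 5.7 of [8].

In the corrected principle below, the proof of case (a) uses the intersection of the ordering sets, considered in [2, Section 2]. The monotonicity in case (b) is the analogue for nondomination of the transitivity condition recalled in [2, Theorem 3.2].

**Theorem 5.2.** *Let (A1)–(A3) hold and let $\bar x$ be $\varepsilon k^0$-nondominated. Assume one of the following.*

*(a) (A4) and (A5′) hold, and $\operatorname{int}B(\omega)\subseteq C(\omega')$ for all $\omega,\omega'\in f(\Omega)$.*

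*(b) The sets $\{x\in\Omega\mid f(\bar x)-f(x)-tk^0\in C(f(x))\}$ are closed for $t\ge0$, and for all $u,x\in\Omega$,*

$$f(u)-f(x)\in C(f(x))\quad\Longrightarrow\quad C(f(u))\subseteq C(f(x)).$$

*Then (N) holds.*

*Proof.* Put $E(x)=\bigcap_{\omega\in f(\Omega)}C(\omega)$ in case (a), and $E(x)=C(f(x))$ in case (b). By (A1), $0\in E(x)$ and $E(x)+[0,\infty)k^0\subseteq E(x)$. The sets $L_t$ are closed for $t\ge0$: in case (a) they are intersections of the sets in (A5′), and in case (b) this is assumed. Since $E(x)\subseteq C(f(x))$, they are empty for $t>\varepsilon$ by (5) and Definition 5.1. Take $x_\varepsilon$ from Lemma 3.1.

Suppose that (1) or (3) fails for some $x$ and $\omega=f(x)$. To contradict the lemma, it suffices to show that

$$E(x_\varepsilon)+\operatorname{int}B(f(x))\subseteq E(x).$$

In case (a), this follows from the assumed inclusions and (A4). In case (b), the failure of (1) or (3) gives $f(x_\varepsilon)-f(x)\in C(f(x))$ by (4) and (A1). Hence $E(x_\varepsilon)\subseteq E(x)$, and (4) yields the required inclusion. □

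**Theorem 5.3.** *Let $\mathcal F$ be a nonempty family of admissible pairs. Conclusion (N) holds for every $\varepsilon k^0$-nondominated solution of every $\mathcal F$-problem if and only if*

$$\operatorname{int}B_1\subseteq C_2\qquad\text{for all }(C_1,B_1),(C_2,B_2)\in\mathcal F.\tag{10}$$

*Proof.* Sufficiency follows from Theorem 5.2(a). Conversely, let $b\in\operatorname{int}B_1\setminus C_2$. As before, $\dim Y\ge2$. Since $C_2$ is closed, $b+\tau k^0\notin C_2$ for small $\tau>0$. Thus $\operatorname{int}B_1+\operatorname{int}B_2\not\subseteq C_2$. Lemma 4.7 with $n=2$ and $D=C_2$ gives an $\varepsilon k^0$-nondominated solution for which (N) fails. □

For convex cones $C_j$ with $\operatorname{int}B_j=\operatorname{int}C_j$, condition (10) forces all cones of the family to coincide. Note that (9) and (10) concern all problems built from a family. An individual problem can satisfy the conclusion for other reasons, such as the monotonicity in Theorem 5.2(b).

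## 6 Applications to Necessary Conditions

In this section $X$ and $Y$ are Banach spaces, $\Omega=X$, and $f$ is Gâteaux differentiable with directional derivative $df(x,h)$. The condition studied in [8, Section 6] is

$$df(x_\varepsilon,h)\notin-\sqrt\varepsilon\,k^0-\operatorname{int}B(\omega)\qquad\text{for all }h\in X\text{ with }\|h\|=1.\tag{11}$$

**Theorem 6.1.**

1. *Under the hypotheses of Theorem 4.4, some $x_\varepsilon$ with $\|x_\varepsilon-\bar x\|\le\sqrt\varepsilon$ satisfies (11) for all $\omega\in f(X)$.*
2. *Under (A1)–(A6) with $\varepsilon>0$, for each $\omega\in f(X)$ there is $x_\varepsilon\in X$ satisfying (11).*

*Proof.* Take $x_\varepsilon$ from Theorem 4.4 or Proposition 4.6, respectively. Insert $x=x_\varepsilon+th$ with $t>0$ into (3), divide by $t$, and let $t\downarrow0$. The complement of $\operatorname{int}B(\omega)$ is closed and stable under positive scaling, so (11) follows. □

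Theorem 6.3 of [8] asserts (11) for the single value $\omega=f(\hat x)$. It assumes (A1)–(A6), the existence of an $\varepsilon k^0$-nondominated point $\bar x$, and $B(f(\hat x))\subseteq B(f(x))$ for all $x$. That theorem is true as stated. For $\varepsilon>0$ it follows from part 2. For $\varepsilon=0$, the point $x_\varepsilon=\bar x$ satisfies (3) with $\omega=f(\hat x)$ by (4), and the same limit argument applies.

Theorem 6.2 of [8] asserts that one point satisfies (11) for all $\omega\in f(X)$, assuming only (A1)–(A6) and the existence of an $\varepsilon k^0$-minimizer. This is false.

**Example 6.2.** Take $Y,k^0,\varepsilon,C,B$ from Example 4.2, so that

$$\operatorname{int}C_+\cup\operatorname{int}C_-=\{(u,v)\mid v+|u|>0\}.$$

Let $X=\mathbb R$ and $f(x)=\frac14(\cos8x,\sin8x)$. Since $f$ is continuous and bounded, (A5) and (A6) hold. Both cones occur on $f(X)$. Any difference $(u,v)$ of two values of $f$ satisfies $v+|u|\le\sqrt2/2<1$, so every point is an $\varepsilon k^0$-minimizer.

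At any $x$, the derivative $f'(x)=(p,q)$ satisfies $|p|+|q|\ge2$. Choose $h=\pm1$ with $hq\le0$. Then

$$-df(x,h)-k^0=(-hp,\ |q|-1)\in\operatorname{int}C_+\cup\operatorname{int}C_-.$$

Hence no point satisfies (11) for all $\omega\in f(X)$.
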